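\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\nn}{\textsc{NN}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}

\title{Exploring Directed Graphs with Exponentially Many Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Street networks and the web are directed, and a searcher who explores them cannot undo a wrong move. The best competitive ratio for exploring a directed graph with $n$ vertices is $\Theta(n)$, whereas a constant ratio was recently obtained for undirected graphs. We determine, up to polylogarithmic factors in $n$, how much untrusted tour predictions help in the directed case. Given $k$ predicted tours, our deterministic algorithm pays at most $O(\log^3 n\cdot\log(nk))$ times the cost of the best one, and it is $O(n)$-competitive even if all of them are useless. The standard method for combining strategies loses a factor of $\Theta(k)$, and we show that a loss of $\Omega(\log k)$ is unavoidable. More generally, if a predictor assigns probability $\beta$ to an optimal tour, we achieve the ratio $\tilde O(1+\log(1/\beta))$. Hence the competitive ratio is bounded by the log-loss of the predictor. A single predicted tour with $\eta$ wrong arcs yields the ratio $\tilde O(1+\eta)$, which is again nearly tight. In contrast, we show that black-box robustification, which is known for undirected graphs, is impossible in directed graphs.
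\end{abstract}

\section{Introduction}\label{sec:intro}

A vehicle that maps a city has to respect one-way streets, and a user who browses the web can follow a link in one direction only. In such environments, trying out a route is risky. The way back may be long, and the searcher may not even know it.

We study the online exploration of a strongly connected directed graph on a known set $V$ of $n\ge 2$ labeled vertices. Each arc $(u,v)$ has a cost $c(u,v)\ge 0$, and we set $c(u,v)=\infty$ if the arc is absent. The arcs and their costs are initially unknown. The searcher starts at a vertex $s$. On her first visit to a vertex $u$ she \emph{explores} it, that is, she learns $c(u,v)$ for all $v$. She pays for every traversal of an arc, and she has to explore all vertices and return to $s$. This is the directed version~\cite{FW16} of the model of Kalyanasundaram and Pruhs~\cite{KP94}.

A \emph{tour} $\tau$ is a cyclic sequence that contains every vertex at least once. Its cost $c(\tau)$ is the sum of the costs of its arcs, counted with multiplicity, and it is infinite if $\tau$ uses an absent arc. Let $\opt$ be the minimum cost of a tour. An algorithm is \emph{$\rho$-competitive} if its (expected) cost is at most $\rho\cdot\opt$ on every instance.

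For undirected graphs, the ratio $O(\log n)$ of the Nearest Neighbor algorithm (\nn)~\cite{RSL77} was the best known for decades. Eberle, Lindermayr, Megow, N\"olke, and Schl\"oter~\cite{ELMNS22} proposed to get past it with untrusted predictions in the sense of~\cite{LV18,PSK18}. They showed that any algorithm, and in particular one that follows a predicted tour, can be interleaved with \nn{} so that it loses only a constant factor and becomes $O(\log n)$-competitive. Since then, Balig\'acs~\cite{Bal26} and Klimm~\cite{Kli26} have obtained sublogarithmic ratios, and Balig\'acs, Coester, and Zbysi\'nski~\cite{BCZ26} a constant ratio, all without predictions. In undirected graphs, predictions can therefore save at most a constant factor.

In directed graphs, much more is at stake. Foerster and Wattenhofer~\cite{FW16} proved that the optimal competitive ratio is $\Theta(n)$, even with randomization. One correct predicted tour brings this down to $1$, but a predictor can hardly be expected to name one. Learned models for routing problems typically define a probability distribution over tours~\cite{VFJ15,KHW19}, and good tours may have only a tiny share of its mass. We ask whether such weak information can be used.

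Accordingly, a \emph{prediction} in this paper is a finitely supported probability distribution $\mu$ on tours. It does not specify any costs. Important special cases are a single tour and a \emph{portfolio}, which is the uniform distribution on $k$ tours.

A portfolio can be used by trying its tours in turn with doubling budgets. This loses a factor of $\Theta(k)$, which is optimal for strategies that share no progress, even with randomization~\cite{KMSY98}. One would prefer to imitate the halving and weighted majority algorithms~\cite{LW94} and discard half of the candidates for the price of one tour. The obstacle is that a candidate can only be refuted by traveling to the place where it goes wrong. That trip may refute no other candidate, and it may end where all of them need a full lap to get back. Eberle et al.~\cite{ELMNS22} already pointed out that the known methods for combining online algorithms do not transfer to exploration, because the information that is revealed depends on the searcher's decisions.

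\subsection{Our results}

Our main result is that a logarithmic dependence on the number of candidates is nevertheless possible. Logarithms are to base $2$, and $\tilde O$ hides polylogarithmic factors in $n$.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm for exploring directed graphs that receives a prediction $\mu$ and a parameter $\beta\in(0,1]$ and has the following guarantee. For every instance and every $L$ with $\mu(\{\tau: c(\tau)\le L\})\ge\beta$, its cost is
\[
O\Big(\min\Big\{\log^3 n\cdot\log\frac n\beta\cdot L,\;\; n\cdot\opt\Big\}\Big).
\]
The bound $O(n\cdot\opt)$ holds for every prediction. A variant that does not receive $\beta$ satisfies this guarantee for all pairs $(\beta,L)$ simultaneously, with $\log^4 n$ in place of $\log^3 n$.
\end{theorem}

For a portfolio $\tau_1,\dots,\tau_k$ and $\beta=1/k$, the cost is
\[
O\big(\log^3 n\cdot\log(nk)\big)\cdot\min_i c(\tau_i).
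\]
Thus, a polylogarithmic competitive ratio only requires one nearly optimal tour in a list of quasi-polynomial length. Likewise, a searcher who knows that the graph is one of $k$ given maps can be $\tilde O(1+\log k)$-competitive. The dependence on $k$, and hence on $\beta$, cannot be improved.

\begin{theorem}\label{thm:lower}
For all $n$ and $k$ with $2\le k\le 2^{(n-1)/3}$, there is a portfolio of at most $k$ tours with the following property. For every randomized algorithm, there is an instance in which one of these tours is optimal and the algorithm has expected cost at least $\frac12\log k\cdot\opt$.
\end{theorem}

Theorem~\ref{thm:main} also gives new guarantees for a single predicted tour. In~\cite{ELMNS22}, the prediction error is the excess cost of following the prediction, so that one expensive arc can make it arbitrarily large. We obtain the ratio $\tilde O(1+\eta)$, where $\eta$ is the \emph{number} of arcs in which the prediction differs from an optimal tour, whatever their costs (Theorem~\ref{thm:edit}). Further, on any sequence of instances, the average competitive ratio can be bounded by the average log-loss of the best model in a given class (Theorem~\ref{thm:learn}).

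One might hope for a black-box version of these results, in which arbitrary exploration algorithms take the place of tours. In undirected graphs, the scheme of~\cite{ELMNS22} robustifies any algorithm at a constant loss. In directed graphs, even one algorithm cannot be robustified with a loss of $o(n)$.

\begin{theorem}\label{thm:blackbox}
For every $n=3m+3$ with $m\ge1$, there are a family of $n$-vertex instances and an online algorithm that has cost at most $3$ on each of them, such that the following holds. Every randomized algorithm with a finite competitive ratio on $n$-vertex instances has expected cost at least $(n-3)/6$ on some member of the family.
\end{theorem}

The main step in the proof of Theorem~\ref{thm:main} is a statement about one phase of the exploration. For the price of $O(\log n)$ tours, the searcher can explore an $\Omega(1/\log^2 n)$ fraction of the remaining vertices or remove such a fraction of the weight of the candidates. We prove it by refuting every strategy of the adversary. We consider all plays against this strategy at once and use $\varepsilon$-nets along the predicted tours to select a few representative plays. These reveal so little that half of the candidates survive all of them together, which leads to a contradiction.

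Our results concern information and not computation. The strategy for a phase is obtained by solving a game, and we do not claim a polynomial running time. Also, a predicted tour specifies its arcs. A mere order of first visits, as used in~\cite{ELMNS22}, is treated as the tour that connects consecutive vertices directly.

\subsection{Further related work}

Several online problems allow a logarithmic dependence on the number of combined algorithms or predictions. Examples are metrical task systems~\cite{ABM93,BB00}, covering problems~\cite{AGKP22}, and load balancing~\cite{DILMV22}. In these settings, the input arrives independently of the algorithm's decisions, so all candidates can be evaluated on it. Antoniadis et al.~\cite{ACEPS23} also study metrical task systems in which only one predictor can be consulted per step. Distributional predictions with entropy bounds were studied for binary search by Dinitz et al.~\cite{DILMNV24}.

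B\"ockenhauer, Fuchs, and Unger~\cite{BFU18} bound the amount of correct advice that is needed to explore a graph optimally. Banerjee et al.~\cite{BCGL23} and DePavia, Tani, and Vakilian~\cite{DTV24} use predicted distances to search for a single target. Eli\'a\v{s} et al.~\cite{EGPV26} turn edge predictions into tours for the offline TSP. The task of traversing all arcs of a directed graph~\cite{DP99} has a different benchmark from ours. We know of no earlier guarantee for exploring the vertices of a directed graph with untrusted predictions, apart from what doubling gives.

We borrow several standard ideas. The budgeted alternation with \nn{} follows~\cite{ELMNS22}, and the exponential weights follow~\cite{LW94}. Lemma~\ref{lem:net} is an $\varepsilon$-net argument in the spirit of Haussler and Welzl~\cite{HW87}, and our nested scales resemble the logarithmic method of Bentley and Saxe~\cite{BS80}. The lower bounds use a combination lock of the kind that underlies the linear lower bound in~\cite{FW16}.

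\section{A general scheme for testing many tours at once}\label{sec:phase}

In this section, we analyze a single phase. Throughout the paper, let
\[
D=\lfloor\log n\rfloor+1\qquad\text{and}\qquad\delta=2^{-16}D^{-2}.
\]
For a function $t$ on arcs, $t(\tau)$ denotes its sum over the arcs of $\tau$, counted with multiplicity.

Consider any moment at which the set $Y$ of unexplored vertices is nonempty. The \emph{known cost} $c_0(u,v)$ of an arc is $c(u,v)$ if $u\notin Y$, and $0$ otherwise. Fix $L>0$ and a finitely supported distribution $p$ on tours $\tau$ with $c_0(\tau)\le L$. Suppose that the searcher goes on to explore the set $S\subseteq Y$. Let $t(u,v)=\min\{c(u,v),L\}$ for $u\in S$, and $t(u,v)=0$ otherwise. We define her \emph{progress} as
\begin{equation}\label{eq:progress}
\pi(S,t)=\frac{|S|}{|Y|}+\EX_{\tau\sim p}\Big[\min\Big\{1,\frac{t(\tau)}{L}\Big\}\Big].
\end{equation}

\begin{lemma}\label{lem:phase}
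For every state of the exploration with $Y\neq\emptyset$ and all $L$ and $p$ as above, the searcher has a deterministic strategy that makes progress at least $\delta$ at cost at most $12DL$.
\end{lemma}

The lemma does not assume that any tour in the support of $p$ is cheap, or even feasible, in the actual graph. The rest of this section proves it.

\subsection{The phase game}

We view the phase as a game. In a position $\sigma$, let $d_\sigma(v)$ be the minimum cost of a walk from the searcher's location to $v$ on which all vertices, except possibly the last one, are explored. In a \emph{legal move}, the searcher picks an unexplored vertex $v$ with $d_\sigma(v)<\infty$, walks there, and pays $d_\sigma(v)$. The adversary answers with arbitrary costs in $[0,\infty]$ for the arcs leaving $v$. The game ends when the progress reaches $\delta$ or there is no legal move. The searcher wins if the progress has reached $\delta$ and she has paid at most $12DL$.

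The actual graph is one possible adversary, so a winning strategy for the searcher proves Lemma~\ref{lem:phase}. The game has perfect information and lasts at most $|Y|$ moves. By backward induction, one of the players has a winning strategy. \emph{We assume for a contradiction that the adversary has one, and we fix it.}

A \emph{history} is a play against this strategy that has progress less than $\delta$ so far. The histories form a finite tree whose root is the empty play. For a history $\sigma$ and a legal move $v$, we write $\sigma v$ for the extended play, including the adversary's answer. Let $\cost(\sigma)$ be the amount paid in a play $\sigma$, let $S_\sigma$ and $t_\sigma$ be its arguments in~\eqref{eq:progress}, and let $\pi(\sigma)=\pi(S_\sigma,t_\sigma)$. Since the adversary wins,
\begin{equation}\label{eq:lose}
\cost(\sigma)+d_\sigma(v)>12DL\quad\text{whenever $v$ is legal for a history $\sigma$ and $\sigma v$ is not a history.}
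\end{equation}

Different histories may assign different costs to the same arc. We merge them pessimistically. For a set $\Sigma$ of histories, let $S_\Sigma=\bigcup_{\sigma\in\Sigma}S_\sigma$, let $t_\Sigma$ be the pointwise maximum of the functions $t_\sigma$ (with $t_\emptyset=0$), and let $\pi(\Sigma)=\pi(S_\Sigma,t_\Sigma)$. This quantity is monotone in $\Sigma$. Moreover, if a history $\sigma'$ extends some $\sigma\in\Sigma$, then
\begin{equation}\label{eq:merge}
\pi(\Sigma\cup\{\sigma'\})\le\pi(\Sigma)+\pi(\sigma')-\pi(\sigma).
\end{equation}
For the first term of~\eqref{eq:progress}, this holds because $S_{\sigma'}\setminus S_\Sigma\subseteq S_{\sigma'}\setminus S_\sigma$. For the second, use $t_{\Sigma\cup\{\sigma'\}}\le t_\Sigma+(t_{\sigma'}-t_\sigma)$, the inequality $t_\Sigma\ge t_\sigma$, and the fact that $z\mapsto\min\{1,z\}$ is nondecreasing and concave.

\paragraph{Blocks.}
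For $\ell=0,\dots,D$, define the scales
\[
\delta_\ell=8^{\ell-D}\delta\qquad\text{and}\qquad r_\ell=8^{\ell-D}L .
\]
Delete from the tree of histories every edge along which $\lfloor\pi(\cdot)/\delta_\ell\rfloor$ changes. We call the remaining subtrees \emph{$\ell$-blocks}. Every history in an $\ell$-block extends the root of that block, and their progress differs by less than $\delta_\ell$. Every $(\ell+1)$-block is a disjoint union of $\ell$-blocks. The whole tree is the only $D$-block. Each move increases the progress by at least $1/n\ge\delta_0$, so the $0$-blocks are single histories.

\paragraph{Labels.}
We reward a history with the amount $r_{\ell+1}$ for each multiple of $\delta_\ell$ that its progress has reached. Its total \emph{bonus} is
\[
b(\sigma)=\sum_{\ell=0}^{D-1}r_{\ell+1}\Big\lfloor\frac{\pi(\sigma)}{\delta_\ell}\Big\rfloor\le 8DL .
\]
The history $\sigma$ labels each vertex $v$ with the net cost of getting there,
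\[
f_\sigma(v)=\cost(\sigma)+d_\sigma(v)-b(\sigma).
\]
For a block $A$, we record the best label overall and the best label of a move that exits the block:
\[
f_A(v)=\min_{\sigma\in A}f_\sigma(v),\qquad
x_A(v)=\min\{f_\sigma(v):\ \sigma\in A,\ v\text{ is legal for }\sigma,\ \sigma v\notin A\}.
\]
The minimum of the empty set is $\infty$. Minima of functions on $V$ and inequalities between them are meant pointwise.

A \emph{shifted $\ell$-block} is a pair $(A,a)$ of an $\ell$-block and a real number. For a finite family $\cA$ of shifted $\ell$-blocks, let
\[
f_\cA=\min_{(A,a)\in\cA}(f_A+a),\qquad x_\cA=\min_{(A,a)\in\cA}(x_A+a),
\]
and let $\pi(\cA)$ be the progress of the set of \emph{roots} of its blocks.

\subsection{Sampling along the predicted tours}

A function $\psi\colon V\to\IR$ \emph{rises little} along a tour $\tau$ if
\[
\sum_{(u,v)\in\tau}\max\{0,\psi(v)-\psi(u)\}<2L .
\]
Since $\tau$ is closed and visits every vertex, this implies
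\begin{equation}\label{eq:variation}
\sum_{(u,v)\in\tau}|\psi(v)-\psi(u)|<4L\qquad\text{and}\qquad\max\psi-\min\psi<2L .
\end{equation}
We call $\psi$ \emph{tame} if it rises little along $\tau\sim p$ with probability at least $1/2$. The next lemma shows that a small sample suffices to compare all tame functions with a fixed function $g$. We need no assumption on $g$.

\begin{lemma}\label{lem:net}
Let $g\colon V\to\IR$, $X\subseteq V$, and $0<r\le L$. There is a set $U\subseteq X$ with $|U|\le1440L/r$ such that every tame function $\psi$ with $\psi\le g+r$ on $U$ satisfies $\psi(v)<g(v)+2r$ for at least half of the vertices $v\in X$.
\end{lemma}

\begin{proof}
If $|X|\le1440L/r$, take $U=X$. Otherwise, put each vertex of $X$ into $U$ independently with probability $q=480L/(r|X|)$.

Fix a starting point on each tour $\tau$, and order $X$ by the first visits of $\tau$. Call a pair $(v,v')\in X\times X$ \emph{open on $\tau$} if $g(v')\le g(v)$ and no $u\in U$ with $g(u)\le g(v)$ lies between $v$ and $v'$ in this order, endpoints included. Let $Z_\tau$ be the number of open pairs.

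Fix $v$ and $\tau$, and list the vertices $u\in X$ with $g(u)\le g(v)$, starting at $v$ and going in one of the two directions. The $j$-th vertex of this list forms an open pair with $v$ with probability $(1-q)^j$. Hence $\EX_U[Z_\tau]\le2|X|/q$ for every $\tau$. By Markov's inequality, we can fix an outcome $U$ with
\[
|U|\le3q|X|=1440L/r\qquad\text{and}\qquad\EX_{\tau\sim p}[Z_\tau]\le6|X|/q .
\]

Now let $\psi$ be tame with $\psi\le g+r$ on $U$. The tours along which $\psi$ rises little have probability at least $1/2$, so one of them, say $\tau$, satisfies $Z_\tau\le12|X|/q$. Scan $X$ in the order of $\tau$, and cut it greedily into maximal intervals in which any two values of $\psi$ differ by less than $r$. From the first vertex of an interval to the first vertex of the next one, $\psi$ has total variation at least $r$. By~\eqref{eq:variation}, there are at most $4L/r+1\le5L/r$ intervals.

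Call $v\in X$ \emph{bad} if $\psi(v)\ge g(v)+2r$. If $v$ is bad and $u\in U$ lies in the same interval, then
\[
g(u)\ge\psi(u)-r>\psi(v)-2r\ge g(v).
\]
Thus, every pair $(v,v')$ of bad vertices in a common interval with $g(v')\le g(v)$ is open. An interval with $j$ bad vertices contains at least $j^2/2$ such pairs. By the Cauchy--Schwarz inequality, the total number $N$ of bad vertices satisfies
\[
N^2\le\frac{5L}{r}\cdot2Z_\tau\le\frac{120L|X|}{rq}=\frac{|X|^2}{4}.\qedhere
\]
\end{proof}

\subsection{Reducing the number of histories}

The following lemma is the core of the proof. It considers labels truncated at a ceiling $\theta$. If all exits from the blocks are clearly worse than these labels, then the labels are close to a tame function that touches the ceiling.

\begin{lemma}\label{lem:tame}
Let $0\le\ell\le D$ and $\theta\in\IR$. Let $\cA$ be a finite, possibly empty, family of shifted $\ell$-blocks, and let $g=\min\{\theta,f_\cA\}$. Suppose that
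\begin{enumerate}[(i),noitemsep]
\item $\pi(\cA)\le\frac{D-\ell}{2D}$, and
\item $x_\cA\ge g+r_\ell$.
\end{enumerate}
Then there is a tame function $\psi$ with $g\le\psi\le g+r_\ell$ that takes the value $\theta$ at some vertex.
\end{lemma}

\begin{proof}
We use induction on $\ell$.

\medskip\noindent
\emph{Base case.} Let $\ell=0$. The blocks are single histories. Let $\Sigma$ be the set of these histories, so that $\pi(\Sigma)\le1/2$. We show that $\psi=g$ has the required properties.

Consider a vertex $v$ with $g(v)<\theta$, and choose $(\{\sigma\},a)\in\cA$ with $g(v)=f_\sigma(v)+a$. Then $v$ is explored in $\sigma$. Otherwise, $v$ would be a legal move that exits the block $\{\sigma\}$, and we would have $x_\cA(v)\le g(v)$, contrary to (ii). Since $|S_\Sigma|\le|Y|/2$, some vertex is unexplored in all histories of $\Sigma$. At this vertex, $g$ takes the value $\theta$.

Since $\pi(\Sigma)\le1/2$, a tour $\tau\sim p$ satisfies $t_\Sigma(\tau)<L$ with probability at least $1/2$. We claim that every arc $(v,w)$ of such a tour satisfies
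\begin{equation}\label{eq:lipschitz}
g(w)-g(v)\le c_0(v,w)+t_\Sigma(v,w).
\end{equation}
This is clear if $g(v)=\theta$. Otherwise, choose $\sigma$ and $a$ as above, so that $v$ is explored in $\sigma$. As $t_\sigma(v,w)\le t_\Sigma(\tau)<L$, the truncation at $L$ does not affect this arc, and its cost in $\sigma$ is $c_0(v,w)+t_\sigma(v,w)$. Appending the arc to a cheapest walk to $v$ gives
\[
g(w)\le f_\sigma(w)+a\le g(v)+c_0(v,w)+t_\sigma(v,w),
\]
which proves~\eqref{eq:lipschitz}. The right-hand sides of~\eqref{eq:lipschitz} are nonnegative and sum to $c_0(\tau)+t_\Sigma(\tau)<2L$. Hence $g$ is tame.

\medskip\noindent
\emph{Inductive step.} Assume that the lemma holds for some $\ell<D$, and let $\cA$, $\theta$, and $g$ satisfy its assumptions for $\ell+1$. Write $r=r_\ell$ and $M=1440L/r$. Split the blocks of $\cA$ by setting
\[
\cC=\{(C,a):\ (A,a)\in\cA,\ C\subseteq A\text{ is an $\ell$-block}\}.
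\]
Then $f_\cC=f_\cA$. We claim that
\begin{equation}\label{eq:margin}
x_\cC\ge g+8r .
\end{equation}
Consider $(C,a)\in\cC$, obtained from $(A,a)$, and a legal move $v$ for some $\sigma\in C$ with $\sigma v\notin C$. If $\sigma v\notin A$, then (ii) gives $f_\sigma(v)+a\ge g(v)+r_{\ell+1}=g(v)+8r$. If $\sigma v\in A$, then the move increases $\lfloor\pi(\cdot)/\delta_\ell\rfloor$, so $b(\sigma v)\ge b(\sigma)+8r$. Since $\cost(\sigma v)=\cost(\sigma)+d_\sigma(v)$ and $d_{\sigma v}(v)=0$, we get
\[
g(v)\le f_{\sigma v}(v)+a\le f_\sigma(v)+a-8r .
\]
This proves~\eqref{eq:margin}.

The family $\cC$ may be too large to satisfy (i). However, the induction hypothesis applies to small subfamilies in the following form.

\begin{itemize}
\item[$(\ast)$] Let $\cB$ consist of at most $2DM$ members of $\cC$, some of which may have their shifts increased. Let $\theta'\in\IR$, and suppose that $h=\min\{\theta',f_\cB\}$ satisfies $h\le g+7r$. Then there is a tame function $\psi$ with $h\le\psi\le h+r$ that takes the value $\theta'$.
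\end{itemize}

To verify $(\ast)$, note that \eqref{eq:margin} gives $x_\cB\ge g+8r\ge h+r$, which is (ii). Each root of a block in $\cB$ extends the root of a block in $\cA$, and their progress differs by less than $\delta_{\ell+1}=8\delta r/L$. We add these roots to those of $\cA$ one at a time and apply~\eqref{eq:merge}. This yields (i), because
\[
\pi(\cB)\le\pi(\cA)+2DM\cdot\frac{8\delta r}{L}\le\frac{D-\ell-1}{2D}+23040\,D\delta\le\frac{D-\ell}{2D}.
\]

It remains to find a small subfamily that approximates the labels of $\cC$. Say that $\cU\subseteq\cC$ \emph{covers} the ceiling $\theta'$ if
\[
|\cU|\le DM\qquad\text{and}\qquad\min\{\theta',f_\cU\}\le\min\{\theta',f_\cC\}+2r .
\]
We show that $\theta$ can be covered by raising the ceiling in steps of $r$. The function $f_\cC$ is bounded from below, so the empty family covers $\theta-jr$ for every sufficiently large integer $j$. It therefore suffices to prove that if $\theta'\le\theta$ and some family $\cU_0$ covers $\theta'-r$, then $\theta'$ can be covered as well.

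Let $g'=\min\{\theta',f_\cC\}$, and note that $g'\le g$. Since $\cU_0$ covers $\theta'-r$,
\begin{equation}\label{eq:old}
\min\{\theta',f_{\cU_0}\}\le\min\{\theta'-r,f_{\cU_0}\}+r\le g'+3r .
\end{equation}
We build the new cover $\cU$ from scratch. The old cover only serves to meet the assumption of $(\ast)$. Start with
\[
\cU=\emptyset\qquad\text{and}\qquad X=\{v\in V:\ g'(v)+2r<\theta'\}.
\]
At vertices outside this initial set $X$, the covering inequality holds for any family. For each $v\in X$, we have $g'(v)=f_\cC(v)$, and we fix a member $\gamma_v\in\cC$ that attains this value at $v$.

As long as $X\ne\emptyset$, perform the following round. Apply Lemma~\ref{lem:net} to $g'$, $X$, and $r$ to obtain a set $U$, and let $\Gamma=\{\gamma_u:u\in U\}$. Let $\cB$ consist of $\Gamma$ and of the members of $\cU_0$ with their shifts increased by $2r$. Then $|\cB|\le M+DM\le2DM$, and by~\eqref{eq:old},
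\[
h:=\min\{\theta',f_\cB\}=\min\{\theta',\ f_{\cU_0}+2r,\ f_\Gamma\}\le g'+5r .
\]
By $(\ast)$, there is a tame function $\psi$ with $h\le\psi\le h+r$. For $u\in U$, we have $h(u)\le f_\Gamma(u)=g'(u)$, so $\psi\le g'+r$ on $U$. By the choice of $U$, at least half of the vertices $v\in X$ satisfy
\[
h(v)\le\psi(v)<g'(v)+2r .
\]
At such a vertex, the minimum that defines $h(v)$ is not attained by $\theta'$, because $v\in X$. It is not attained by $f_{\cU_0}(v)+2r$ either, because $f_{\cU_0}\ge g'$. Hence $f_\Gamma(v)<g'(v)+2r$. We add $\Gamma$ to $\cU$ and remove these vertices from $X$.

Each round at least halves $X$ and adds at most $M$ members to $\cU$. Since $n<2^D$, there are at most $D$ rounds, and the resulting family covers $\theta'$.

We conclude that some family $\cU$ covers $\theta$. The function $h=\min\{\theta,f_\cU\}$ then satisfies $g\le h\le g+2r$. A final application of $(\ast)$ gives a tame function $\psi$ that takes the value $\theta$ and satisfies $g\le\psi\le g+3r\le g+r_{\ell+1}$.
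\end{proof}

We now apply Lemma~\ref{lem:tame} at the top scale.

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Suppose that the adversary has a winning strategy, and let $A$ be the whole tree of histories. Take $\ell=D$, $\cA=\{(A,0)\}$, and $\theta=3L$. The empty play has progress $0$, so (i) holds. By~\eqref{eq:lose} and the bound on the bonus,
\[
x_\cA\ge12DL-8DL\ge4L=\theta+r_D\ge g+r_D ,
\]
so (ii) holds. Lemma~\ref{lem:tame} yields a tame function $\psi\le g+L$ that takes the value $3L$. The empty play gives the label $0$ to the searcher's initial location, so $\psi$ is at most $L$ there. Hence $\max\psi-\min\psi\ge2L$, which contradicts~\eqref{eq:variation}. Thus, the searcher has a winning strategy.
\end{proof}

We remark that the game can be made finite and then solved by exhaustive search. Let $\lambda$ be the largest number of arcs of a tour in the support of $p$. The searcher treats newly revealed costs above $12DL$ as infinite and rounds all other newly revealed costs up to a multiple of $\delta L/(2\lambda)$. Her true cost is then at most $12DL$ and her true progress is at least $\delta/2$, which changes only the constants below.

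\section{Directed graph exploration with untrusted predictions}\label{sec:predictions}

We now combine phases to prove Theorem~\ref{thm:main}. We then apply the theorem to a single erroneous tour and to learned predictions.

\subsection{The learning-augmented algorithm}

For $L,B>0$, the procedure $\textsc{Test}(L,B)$ executes $\lfloor B/(12DL)\rfloor$ phases. At the start of each phase, it uses the currently known costs $c_0$ to compute the weights
\[
w(\tau)=\begin{cases}\mu(\tau)\,2^{-c_0(\tau)/L}&\text{if }c_0(\tau)\le L,\\ 0&\text{otherwise,}\end{cases}
\qquad\qquad W=\sum_\tau w(\tau).
\]
If $W=0$ or all vertices are explored, the procedure stops early. Otherwise, it runs the strategy of Lemma~\ref{lem:phase} with $p=w/W$. Define
\[
\rho(\beta)=\frac{36D}{\delta}\ln\frac{2n}{\beta}=O\Big(\log^3n\cdot\log\frac n\beta\Big).
\]

\begin{lemma}\label{lem:test}
From any state of the exploration, $\textsc{Test}(L,B)$ costs at most $B$. If $\mu(\{\tau:c(\tau)\le L\})\ge\beta$ and $B\ge\rho(\beta)L$, then all vertices are explored when it ends.
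\end{lemma}

\begin{proof}
The bound on the cost follows from Lemma~\ref{lem:phase}. For the second claim, consider the potential $\Phi=W\cdot|Y|$, which is at most $n$ at the start. Every tour with $c(\tau)\le L$ has weight at least $\mu(\tau)/2$ at all times. Hence $W\ge\beta/2$, and $\Phi\ge\beta/2$ as long as some vertex is unexplored.

Let $\pi_1$ and $\pi_2$ be the two terms of~\eqref{eq:progress} at the end of a phase, so that $\pi_1+\pi_2\ge\delta$. The phase multiplies $|Y|$ by $1-\pi_1$. It increases the known cost of each tour $\tau$ by at least $t(\tau)$. Since $2^{-z}\le1-\frac12\min\{1,z\}$ for $z\ge0$, it multiplies $W$ by at most $1-\pi_2/2$. Thus, it multiplies $\Phi$ by at most $e^{-\delta/2}$. Consequently, all vertices are explored after at most
\[
\Big\lfloor\frac2\delta\ln\frac{2n}\beta\Big\rfloor+1\le\frac3\delta\ln\frac{2n}\beta\le\frac{B}{12DL}
\]
phases.
\end{proof}

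Algorithm~\ref{alg:main} finds a suitable value of $L$ by doubling. To be robust, it alternates with \nn, as in~\cite{ELMNS22}. An \emph{\nn{} step} is a cheapest walk from the searcher's location through explored vertices to an unexplored vertex. Every tour contains such a walk, so an \nn{} step costs at most $\opt$.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Exploration with a predicted distribution on tours.}\label{alg:main}
\KwIn{Prediction $\mu$ and a finite nonempty set $\Lambda$ of positive numbers}
take \nn{} steps as long as they have cost $0$\;
\lIf{some vertex is unexplored}{$B\gets(\text{cost of the next \nn{} step})/|\Lambda|$}
\While{some vertex is unexplored}{
  \lForEach{$\rho\in\Lambda$}{$\textsc{Test}(B/\rho,B)$}
  take as many \nn{} steps as a total budget of $|\Lambda|B$ allows\;
  $B\gets2B$\;
}
return to $s$ along a shortest path\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
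The return to $s$ costs at most $\opt$, because the graph is then completely known. We may thus assume that the while loop is entered. The initial budget $B_0$ satisfies $0<|\Lambda|B_0\le\opt$, and an iteration with budget $B$ costs at most $2|\Lambda|B$. Suppose that $B^*$ is such that an iteration with $B\ge B^*$ must be the last one. Then the last iteration has budget at most $\max\{B_0,2B^*\}$, and the total cost is at most
\begin{equation}\label{eq:total}
4|\Lambda|\max\{B_0,2B^*\}+\opt\le8|\Lambda|B^*+5\,\opt .
\end{equation}

\emph{Robustness.} Fewer than $n$ \nn{} steps complete the exploration from any state. Hence we can take $B^*=n\cdot\opt/|\Lambda|$, and \eqref{eq:total} is $O(n\cdot\opt)$ for every $\mu$ and $\Lambda$.

\emph{Dependence on the prediction.} Let $\mu(\{\tau:c(\tau)\le L\})\ge\beta$, which implies $L\ge\opt$. Suppose that $\Lambda$ contains some $\rho\ge\rho(\beta)$. If $B\ge\rho L$, then $\textsc{Test}(B/\rho,B)$ completes the exploration by Lemma~\ref{lem:test}. Hence we can take $B^*=\rho L$, and \eqref{eq:total} is $O(|\Lambda|\rho L)$.

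If $\beta$ is given, the choice $\Lambda=\{\rho(\beta)\}$ proves the claim. Otherwise, we choose $\Lambda=\{2,4,\dots,2^D\}$. If $\rho(\beta)\le2^D$, then some $\rho\in\Lambda$ lies between $\rho(\beta)$ and $2\rho(\beta)$, and the cost is $O(D\rho(\beta)L)$. If $\rho(\beta)>2^D$, then $n\cdot\opt\le\rho(\beta)L$, and the claim follows from robustness.
\end{proof}

\subsection{A single tour with wrong arcs}

Associate with each tour the vector that counts how often it uses each arc. Let $\eta(\hat\tau,\tau)$ be the $\ell_1$-distance between the vectors of $\hat\tau$ and $\tau$. This is the number of arc insertions and deletions that turn one into the other. It does not depend on the costs, and it can be small even if $c(\hat\tau)=\infty$.

\begin{theorem}\label{thm:edit}
There is a deterministic $O(n)$-competitive algorithm that receives a predicted tour $\hat\tau$ and has cost
\[
O(\log^5n)\cdot\min_\tau\big(1+\eta(\hat\tau,\tau)\big)\,c(\tau),
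\]
where the minimum ranges over all tours.
\end{theorem}

\begin{proof}
At most $(2n^2)^j$ integer vectors have distance $j$ from the vector of $\hat\tau$. For each $j\in\{0,\dots,n\}$ and each such vector that belongs to a tour, select one tour with this vector and give it the weight $(4n^2)^{-j}$. The total weight lies between $1$ and $2$. We normalize the weights to a distribution $\mu$ and run the parameter-free algorithm of Theorem~\ref{thm:main}.

Let $\tau$ be a tour and $j=\eta(\hat\tau,\tau)$. If $j\le n$, then the selected tour with the same vector has cost $c(\tau)$ and probability at least $\beta=\frac12(4n^2)^{-j}$. The claim follows from $\log(n/\beta)=O((1+j)\log n)$. If $j>n$, it follows from $n\cdot\opt\le j\cdot c(\tau)$.
\end{proof}

Section~\ref{sec:lower} shows that the linear dependence on $\eta$ is necessary.

\subsection{Learning the prediction}

Let $\tau^*$ be an optimal tour, selected by a fixed rule, and assume that $\opt>0$. The parameter-free algorithm of Theorem~\ref{thm:main} has the ratio
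\begin{equation}\label{eq:logloss}
O(\log^4n)\cdot\Big(\log n+\log\frac1{\mu(\tau^*)}\Big)
\end{equation}
on this instance. The last term is the log-loss of $\mu$ on $\tau^*$. In particular, if the instance is random and $\tau^*$ has distribution $\nu$, then the expected ratio is $\tilde O(1+H(\nu)+\mathrm{KL}(\nu\,\|\,\mu))$, where $H$ denotes entropy and $\mathrm{KL}$ relative entropy. Training a model by maximum likelihood on the optimal tours of past instances therefore minimizes the empirical version of our bound.

The training data come for free, since the searcher knows each graph once she has explored it. The classical Bayesian mixture~\cite[Chapter~9]{CL06} gives a guarantee without any stochastic assumption.

\begin{theorem}\label{thm:learn}
Let $\cM$ be a finite class of predictions. There is a deterministic algorithm that explores any sequence of $T$ instances on $V$ with positive optima and optimal tours $\tau_1^*,\dots,\tau_T^*$ with average ratio
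\[
O(\log^4n)\cdot\Big(\log n+\frac{\log|\cM|}{T}+\min_{\mu\in\cM}\frac1T\sum_{i=1}^T\log\frac1{\mu(\tau_i^*)}\Big).
\]
\end{theorem}

\begin{proof}
We may assume that the minimum is finite. For instance $i$, use the mixture $\mu_i$ of the members of $\cM$ in which $\mu$ has weight proportional to $\prod_{j<i}\mu(\tau_j^*)$. The normalizing constants telescope, and so
\[
\prod_{i=1}^T\mu_i(\tau_i^*)=\frac1{|\cM|}\sum_{\mu\in\cM}\prod_{i=1}^T\mu(\tau_i^*)\ge\frac1{|\cM|}\max_{\mu\in\cM}\prod_{i=1}^T\mu(\tau_i^*).
\]
Take logarithms and sum~\eqref{eq:logloss} over the instances.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Our lower bounds use a \emph{lock} with $m\ge1$ stages. Its $3m+1$ vertices are $u_0,\dots,u_m$ and $v_j^0,v_j^1$ for $j=1,\dots,m$. A \emph{key} $z\in\{0,1\}^m$ marks in each stage a right vertex $v_j^+=v_j^{z_j}$ and a wrong vertex $v_j^-=v_j^{1-z_j}$. The arcs of cost $0$ are
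\[
(u_{j-1},v_j^+),\ (u_{j-1},v_j^-),\ (v_j^+,u_j)\quad(1\le j\le m),\qquad
(v_j^-,v_{j-1}^-)\quad(2\le j\le m),\qquad(u_m,v_m^-).
\]
The only other arc is $(v_1^-,u_0)$, and it has cost $1$. The tour
\[
\tau_z=(u_0,v_1^+,u_1,\dots,v_m^+,u_m,v_m^-,\dots,v_1^-)
\]
has cost $1$. It is optimal, because every tour has to leave $v_1^-$.

\begin{lemma}\label{lem:lock}
Let the key be uniformly random. A searcher who starts at $u_0$ without information about the key pays at least $m/2$ in expectation before she first reaches $u_m$.
\end{lemma}

\begin{proof}
Consider the first move into $\{v_j^0,v_j^1\}$. Until then, the only lock vertices that the searcher can have explored are $u_0,\dots,u_{j-1}$ and the vertices $v_i^0,v_i^1$ with $i<j$. Their outgoing arcs do not depend on $z_j$, so she enters $v_j^-$ with probability $1/2$. In this case, she is forced along $v_j^-,\dots,v_1^-,u_0$ and pays $1$ before she first reaches $u_j$. These payments are distinct for distinct $j$.
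\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=\lfloor\log k\rfloor$ and $s=u_0$. To obtain exactly $n$ vertices, subdivide the arc of cost $1$ by the $n-3m-1$ remaining vertices in a fixed order, keeping its total cost. The portfolio consists of the $2^m$ tours $\tau_z$, subdivided in the same way. After reaching $u_m$, the searcher pays at least $1$ to return to $s$. By Lemma~\ref{lem:lock}, there is a key for which her expected cost is at least $1+m/2\ge\frac12\log k$, while $\opt=c(\tau_z)=1$.
\end{proof}

Any two tours of this portfolio have distance $\eta\le2(3m+1)\le8m$. If one of them is given as the prediction, then the error is at most $8m$, while the ratio is still at least $m/2$. Hence Theorem~\ref{thm:edit} is tight up to a polylogarithmic factor for all errors up to $n$. For a uniformly random key, the optimal tour has entropy $m$, so the linear dependence on the entropy is necessary as well.

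\begin{proof}[Proof of Theorem~\ref{thm:blackbox}]
For each key $z$, extend the lock by the start vertex $s$, a vertex $y$, and four arcs with costs
\[
c(s,u_0)=0,\qquad c(s,y)=1,\qquad c(y,u_0)=\sum_{j=1}^mz_j2^{-j},\qquad c(u_m,s)=0 .
\]
These instances form the family. On each of them, the following online algorithm has cost at most $3$. It moves to $y$ and reads the key from $c(y,u_0)$. It then moves to $u_0$, traverses $\tau_z$, and returns to $s$ through the right vertices and $u_m$.

Now consider any $\rho$-competitive algorithm with $\rho<\infty$. For $\varepsilon>0$, take an instance on the same vertices that has the same two arcs leaving $s$ and a Hamiltonian cycle of cost $\varepsilon$ that starts with $(s,u_0)$. On this instance, the first move goes to $y$ with probability at most $\rho\varepsilon$. The first move depends only on the arcs leaving $s$. Since $\varepsilon$ is arbitrary, it goes to $u_0$ with probability $1$, also on every member of the family. From there, the searcher cannot leave the lock before she reaches $u_m$. By Lemma~\ref{lem:lock}, her expected cost is at least $m/2=(n-3)/6$ for some key.
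\end{proof}

\section{Conclusion}

In directed graphs, the competitive ratio that tour predictions guarantee is, up to polylogarithmic factors, the number of bits that the predictor lacks about a good tour. This holds although moves are irreversible and a candidate can only be tested by traveling. The proof relies on the fact that every candidate passes through every vertex, and Theorem~\ref{thm:blackbox} shows that no such guarantee exists for arbitrary black-box algorithms.

We leave three questions open. The first is whether a portfolio of $k$ tours admits the ratio $O(\log k)$, or even $\operatorname{polylog}k$, independently of $n$. The second is whether the guarantee of Lemma~\ref{lem:phase} can be achieved in polynomial time for an explicitly given portfolio. The third is whether it suffices to predict only the order of the vertices, when an order is evaluated by shortest-path distances in the unknown graph.

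\end{document}
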